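# A short proof of the zero lifting theorem for integer block structured problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider binary blocks linked by disjointness constraints, each admitting the zero vector and all unit vectors as solutions. Felici and Gentile proved that a facet inducing inequality of one block induces a facet of the complete problem, unless it is equivalent to the upper bound on a variable. We give a proof that examines one variable and one pair of solutions. It uses no lifting procedure, no induction and no family of affinely independent points. The same argument proves their version for integer variables with positive generalized upper bounds, in which the tight solutions of the block must respect those bounds. We also show that the extension to a larger class of problems, asserted in their 1999 report, is false.

*Key words:* Integer Programming; Block structured problems; Facets; Zero lifting

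## 1. Introduction

An inequality that is valid for one block of an integer program stays valid for the whole program if the other variables receive coefficient zero. Felici and Gentile [1, Theorem 2.1] showed that this *zero lifting* preserves all facets except the upper bounds, provided that the blocks are binary, are linked by disjointness constraints, and admit the zero vector and the unit vectors. As they point out, the knapsack case had been obtained by Gottlieb and Rao [4]; see also [3]. A journal version of their work appeared as [2]. We have not consulted it, and all our comments refer to the report [1].

The proof in [1] rests on sequential lifting [7, 8]. It is an induction over the variables of the other blocks, with an auxiliary optimization problem at each step. The simplest earlier proof that we know is that of Moura, Yaman and Leus [5, Lemma 1], which is written for connected subgraphs but works in general. For $k$ blocks of $n$ variables, it selects $n$ affinely independent tight solutions of one block and finds among them, for each coordinate, one that vanishes there. It then assembles $kn$ tight solutions of the complete problem and checks their affine independence.

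We argue from the other end. If zero lifting fails, the tight solutions satisfy an extra equation. A single coefficient of that equation then shows that the inequality was an upper bound. The ingredients are not new. Testing a face by the equations it satisfies is the standard indirect method [6]. The pair of solutions that we compare occurs in both proofs above, and such pairs are combined with the indirect method, for one family of inequalities, in [5, proof of Theorem 4]. What we contribute is an arrangement that removes the lifting theory of [1] and the selection, counting and independence check of [5]. The second saving is the more modest one, since the proof in [5] is already elementary.

The report [1] also asserts the result for a larger class, called $\mathcal C_B$. The following example, in which zero lifting fails, will turn out to belong to that class.

**Example 1.1.** Take two blocks of two binary variables:

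$$x^1_1+x^1_2\le 1,\qquad x^2_1+x^2_2\ge 1,\qquad x^1_j+x^2_j\le 1\quad (j=1,2).$$

Written as $(x^1\,|\,x^2)$, the solutions are

$$(00|11),\quad (00|10),\quad (00|01),\quad (10|01),\quad (01|10).$$

The first three affinely span the plane $x^1=\mathbf 0$, and the last two have linearly independent first blocks. Their convex hull therefore has dimension 4.

The solutions of the first block alone span a triangle. The inequality $x^1_1+x^1_2\le1$ induces a facet of this triangle, whereas each bound $x^1_j\le 1$ induces a vertex. In the complete problem, only the last two solutions are tight for $x^1_1+x^1_2\le1$. It thus induces a face of dimension 1, which is not a facet.

## 2. Lifting theorems

Let $e\in\mathbb R^n$ be the vector of ones and let $e_1,\dots,e_n$ be the unit vectors. For $i=1,\dots,k$ put

$$S_i=\{x^i\in\{0,1\}^n: A_ix^i\le b^i\},\qquad P_i=\operatorname{conv}S_i,$$

and let

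$$P=\operatorname{conv}\{(x^1,\dots,x^k)\in S_1\times\dots\times S_k:\ x^1+\dots+x^k\le e\}.$$

A *root* of a valid inequality is an integer solution that satisfies it with equality. Two valid inequalities are *equivalent* if they induce the same face.

**Definition 2.1** ([1]). *The polyhedron $P$ belongs to class $\mathcal C_A$ if, for every block $i$,*

$$e_j\in P_i\quad (j=1,\dots,n), \tag{1}$$

$$\mathbf 0\in P_i. \tag{2}$$

We identify a vector $v$ of block $h$ with the vector of $\mathbb R^{kn}$ that equals $v$ in block $h$ and zero elsewhere. We write $e^i_j$ for the unit vector of the variable $x^i_j$. In class $\mathcal C_A$, condition (2) makes every solution of a block a solution of the complete problem. Moreover, $P$ and all the $P_i$ are full dimensional, since they contain the origin and the unit vectors.

A facet of a full dimensional polyhedron is a face whose affine hull is a hyperplane. We use this definition in the following form.

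> $(*)$ A valid inequality $ax\le a_0$ with $a\neq \mathbf 0$ is facet inducing if and only if every linear equation satisfied by all its roots is a multiple of $ax=a_0$.

**Theorem 2.1** (Felici and Gentile). *Let $P\in\mathcal C_A$, and let $\alpha x^h\le\alpha_0$ induce a facet of $P_h$. If this inequality is equivalent to none of the bounds $x^h_j\le1$, then it induces a facet of $P$.*

*Proof.* The inequality is valid for $P$; suppose that it does not induce a facet. By $(*)$, its roots in $P$ satisfy an equation $cx=c_0$ that is not a multiple of $\alpha x^h=\alpha_0$. These roots include the roots in $P_h$, so by $(*)$ for $P_h$ the equation cannot involve block $h$ alone. Thus $c^i_j\ne0$ for some $i\ne h$ and some $j$.

If a root $v$ in $P_h$ had $v_j=0$, then by (1) both $v$ and $v+e^i_j$ would be roots in $P$, and they cannot both satisfy $cx=c_0$. So the facet of $P_h$ is contained in the proper face induced by $x^h_j\le 1$. It therefore equals that face, contrary to the hypothesis. ∎

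This completes the proof of the main theorem. For $k\ge2$ the excluded bounds are true exceptions, because the roots of $x^h_j\le 1$ in $P$ also satisfy $x^i_j=0$ for $i\neq h$. The linking constraints take their place.

**Theorem 2.2.** *Let $P\in\mathcal C_A$ and $k\ge2$. Then $\sum_{i=1}^k x^i_j\le1$ induces a facet of $P$ for every $j$.*

*Proof.* Let all the roots satisfy $cx=c_0$, and fix a block $i$. The root $e^i_j$ gives $c^i_j=c_0$. For $l\ne j$ and any $h\ne i$, the roots $e^h_j$ and $e^h_j+e^i_l$ give $c^i_l=0$. So the equation is $c_0$ times $\sum_i x^i_j=1$, and $(*)$ applies. ∎

Theorem 2.2 of [1] assumes that $x^h_j\le1$ induces a facet of some $P_h$. In class $\mathcal C_A$ this is needed only for $k=1$, where it is also the conclusion. That theorem, however, is stated for the following class, to which [1] also claims to extend Theorem 2.1.

**Definition 2.2** ([1]). *The polyhedron $P$ belongs to class $\mathcal C_B$ if, whenever $i\ne h$, each $v\in S_h$ with $v_j=0$ extends to a solution of the complete problem with $x^h=v$ and $x^i_j=1$.*

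We have made explicit that the blocks are distinct and that the solution extends $v$. Dropping the second requirement would only enlarge the class.

**Proposition 2.1.**

*(i) Theorem 2.1 is false for class $\mathcal C_B$. It remains false if condition (2) is also required.*

*(ii) There is a $P\in\mathcal C_B$ for which $x^1_1\le1$ induces a facet of $P_1$, but $\sum_i x^i_1\le1$ does not induce a facet of $P$.*

*Proof.* If $k=2$ and $S_2=\{e-v:v\in S_1\}$, then $P\in\mathcal C_B$, since each solution of a block can be completed by its complement. Example 1.1 has this form, which proves the first claim of (i).

For the second claim, recall that any set of binary vectors is the set of binary solutions of some linear system. Take $k=2$, $n=5$ and

$$S_1=\{\mathbf 0,e_1,\dots,e_5\},\qquad S_2=\{\mathbf 0,e\}\cup\{e_a+e_b:\ a\in\{1,2\},\ b\in\{3,4,5\}\}.$$

A vector of $S_2$ that vanishes at $j$ is completed by $x^1=e_j$, and $x^1=\mathbf 0$ is completed by $x^2=e$. For $x^1=e_l$ and $j\ne l$, the index $j$ lies in at least two of the pairs $\{a,b\}$, so one of them avoids $l$. Hence $P\in\mathcal C_B$.

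The inequality $\sum_jx^1_j\le1$ induces a facet of the simplex $P_1$ and is not equivalent to an upper bound. Its roots in $P$ have $x^2\ne e$, so they satisfy

$$x^2_1+x^2_2=x^2_3+x^2_4+x^2_5 .$$

The solution $(\mathbf 0\,|\,\mathbf 0)$ satisfies this equation without being a root, and the solution $(\mathbf 0\,|\,e)$ violates it. Adding these two points to the roots, in this order, raises the dimension twice. The induced face is therefore not a facet.

For (ii), take $k=n=2$ and $S_1=S_2=\{e_1,e_2\}$. Complementation again shows that $P\in\mathcal C_B$. The bound $x^1_1\le1$ induces an endpoint, hence a facet, of the segment $P_1$. However, $x^1_1+x^2_1=1$ holds on all of $P$. ∎

These examples also show that neither condition of Definition 2.1 can be omitted from Theorem 2.1. Example 1.1 satisfies (1), and the example with $n=5$ satisfies (2).

### 2.1. Extensions

Now let the variables be nonnegative integers, let the data be rational, and link the blocks by

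$$\sum_{i=1}^k x^i_j\le u_j\qquad(j=1,\dots,n),$$

where the $u_j$ are positive integers. Define $P_i$, $P$ and class $\mathcal C_A$ as before with these changes. In class $\mathcal C_A$ all these polyhedra are still full dimensional. The next statement contains Theorem 2.3 of [1], whose proof there calls for a modified lifting procedure. Our argument stays the same.

**Theorem 2.3.** *Let $P\in\mathcal C_A$, and let $\alpha x^h\le\alpha_0$ induce a facet of $P_h$. Suppose that, for every $j$,*

*a) the inequality is not equivalent to $x^h_j\le u_j$;*

*b) all its roots in $P_h$ satisfy $x^h_j\le u_j$.*

*Then it induces a facet of $P$.*

*Proof.* By (2) and (b), the roots in $P_h$ are roots in $P$. If the conclusion fails, we obtain as before an equation $cx=c_0$, satisfied by all roots in $P$, with $c^i_j\ne0$ for some $i\ne h$ and some $j$.

A root $v$ in $P_h$ with $v_j<u_j$ would give the two roots $v$ and $v+e^i_j$, which cannot both satisfy this equation. So all roots in $P_h$ satisfy $x^h_j=u_j$. By $(*)$, there is a $\lambda$ with $e_j=\lambda\alpha$ and $u_j=\lambda\alpha_0$. Since $\mathbf 0\in P_h$ gives $\alpha_0\ge0$, and $u_j>0$, we have $\lambda>0$. This contradicts (a). ∎

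The report [1] asserts this theorem for a modified class $\mathcal C_B$ as well. For $u=e$ and binary blocks that class is the one of Definition 2.2, so Example 1.1 refutes this assertion too.

## 3. Applications

We close with two known cases of Theorem 2.1, and a comment on the other applications in [1].

### 3.1. The Multiple Knapsack Problem

Here block $i$ is the constraint $\sum_j a^i_jx^i_j\le b^i$. If $0<a^i_j\le b^i$ for all $i$ and $j$, then (1) and (2) hold. Every facet inducing inequality of a single knapsack that is not equivalent to an upper bound then induces a facet of the complete problem, as in [1, 4].

### 3.2. The Connected Subpartition Problem

Here each block consists of the incidence vectors of the node sets that induce connected subgraphs of a given graph, together with the zero vector. Single nodes are connected, so $P\in\mathcal C_A$. Theorem 2.1 gives the lifting direction of [5, Lemma 1]. For $k\ge 2$, Theorem 2.2 gives the facet property of the linking constraints, which [5, Theorem 1] credits to Campêlo et al.

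### 3.3. Disjoint perfect matchings and disjoint tours

The applications in [1] to disjoint perfect matchings and to the Peripatetic Salesman Problem lie outside class $\mathcal C_A$. They are justified there by membership in $\mathcal C_B$, which by Proposition 2.1 is not sufficient. They need a separate argument, and we neither prove nor disprove them here.

## References

[1] G. Felici and C. Gentile, "General Polyhedral Properties of Integer Block Structured Problems", Report R. 497, IASI-CNR, Roma (1999).

[2] G. Felici and C. Gentile, "Zero-Lifting for Integer Block Structured Problems", Journal of Combinatorial Optimization 7, (2003).

[3] C.E. Ferreira, A. Martin, and R. Weismantel, "Facets for the Multiple Knapsack Problem", Preprint SC 93-04, Konrad-Zuse-Zentrum, Berlin (1993).

[4] E.S. Gottlieb and M.R. Rao, "The Generalized Assignment Problem: Valid Inequalities and Facets", Mathematical Programming 46, (1990), 31-52.

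[5] P.F.S. Moura, H. Yaman, and R. Leus, "On the Connected (Sub)partition Polytope", arXiv:2401.01716, version of December 2025.

[6] G.L. Nemhauser and L.A. Wolsey, "Integer and Combinatorial Optimization", Wiley, New York (1988).

[7] M.W. Padberg, "On the Facial Structure of Set Packing Polyhedra", Mathematical Programming 5, (1973), 199-215.

[8] L.A. Wolsey, "Facets and Strong Valid Inequalities for Integer Programs", Operations Research 24, (1976), 367-372.
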